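# The Cost of Dimensionality in Guaranteed Error for Learned Database Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits does a model need to answer every range-count query with additive error $\epsilon$ on every table with $n$ records, $d$ attributes and $u$ values per attribute? With $k=n/\epsilon$, the lower bound of Zeighami and Shahabi has order at most $dk\log u$. We show that when $d$ and $k$ are polynomially related, the required size is

$$\Theta\Big(nd\log\big(1+\min\{u,\,k,\,dk^2/n\}\big)+d\min\{n,dk\}\log u\Big)$$

for all $n$ and $u$. For large tables this is $\Theta(d^2k^2+d^2k\log u)$. The upper bound comes from a new way of rounding records, based on approximately stable committees. We also show that the dependence on $k$ changes from linear to quadratic at $d=\Theta(\log k)$. Below this threshold, for large tables, polynomial domains and $\ln\ln k\ll d\ll\ln k$, the required size is $k\big((\sqrt2e/\pi+o(1))(\ln k)/d\big)^d$.

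## 1 Introduction

A learned cardinality estimator replaces a table by a vector of parameters. If its error must be bounded on every table and every query, that vector cannot be too short, whatever the architecture or training method. Zeighami and Shahabi (2024) made this quantitative. Their main theorem says that worst-case error $\epsilon$ for cardinality or range-sum estimation requires at least

$$\frac{n}{2\epsilon+1}\log\Big(1+\frac{(2\epsilon+1)u^d}{n}\Big)\tag{1}$$

bits. Writing $k=n/\epsilon$, this expression is $O(dk\log u)$.

In one dimension, storing quantiles matches (1) up to a constant factor when $u\ge k$. Sharper results are known for fixed dimension, notably $d=2$ (Wei and Yi, 2018), and for wide binary tables (Liberty et al., 2016). They do not determine the required size when a table has many ordered attributes. This paper studies that setting. None of our constants depends on $d$ or $u$.

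### 1.1 Our Results

Theorem 1 replaces (1) by a formula that is tight up to a constant factor, for every data size and domain size, whenever $d=k^{\Theta(1)}$. It also determines the order of the coefficient of $\log u$ for every $d\le k^{O(1)}$. That coefficient is larger than the one in (1) by a factor of order $\min\{d,\epsilon\}$.

Theorems 2 and 3 cover smaller dimensions. Table 1 shows the resulting picture for large tables.

| Dimensionality | Required model size | Result |
|---|---|---|
| $\ln\ln k\ll d\ll\ln k$ | $k\Big(\big(\frac{\sqrt2e}{\pi}+o(1)\big)\frac{\ln k}{d}\Big)^d$ | Theorem 2 |
| $d=\Theta(\ln k)$ | between $k^{1+\Omega(1)}$ and $k^{2-\Omega(1)}$ | Theorems 2, 3 |
| $d\gg\ln k$ | $d^2k^{2-o(1)}$ | Theorem 1 |
| $d\ge k^{\Omega(1)}$ | $\Theta(d^2k^2)$ | Theorem 1 |

*Table 1: Worst-case cardinality estimation for $n\ge dk^2$ and $k\le u\le k^{O(1)}$. In every row, the earlier lower bound (1) has order $dk\log k$.*

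### 1.2 Discussion

Bound (1) is linear in both the number of attributes and the inverse relative error. For large, wide tables, the true dependence on each is quadratic.

Random sampling is nevertheless not the smallest representation. The usual sample of $\Theta(dk^2)$ records takes $\Theta(d^2k^2\log u)$ bits, while our model takes $O(d^2k^2)$ bits for every $u\le2^k$. Thus attributes with exponentially many ordered values cost no more than binary ones, up to a constant factor. For $d=O(\log k)$, the saving over sampling is a power of $k$.

All our results concern size. We make no claim about training or query time.

## 2 Preliminaries

**Setup.** A dataset $D$ consists of records $x_1,\dots,x_n\in[u]^d$, where $[u]=\{1,\dots,u\}$, $u\ge2$, and repetitions are allowed. A query $q$ is an axis-parallel box, and its cardinality is $c_D(q)=|\{i:x_i\in q\}|$. For range-sum estimation, each record has one more attribute, and $s_D(q)$ is the sum of $x_{i,d+1}/u$ over the matching records. Up to rescaling, this is the finite-domain setting of Zeighami and Shahabi.

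**The Model Size Problem.** A model consists of a training function from datasets to $\{0,1\}^\sigma$ and an inference function that answers queries from this string. Both may depend arbitrarily on $n,\epsilon,d,u$.

**Definition 1 (Required Model Size).** $\Sigma$ is the least $\sigma$ for which some model estimates $c_D(q)$ within $\epsilon$ for all $D$ and $q$. The corresponding quantity for $s_D$ is $\Sigma_s$.

**Notation.** We write $\log$ for $\log_2$, and

$$k=n/\epsilon,\qquad L=\ln k,\qquad \beta=d/L,$$

$$\Phi=nd\log\big(1+\min\{u,k,dk^2/n\}\big),\qquad \Psi=d\min\{n,dk\}\log u .$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume throughout that $\epsilon\ge1$ and that $k$ exceeds a sufficiently large constant. In statements involving a fixed number $A\ge1$, this threshold and the constants with subscript $A$ may depend on $A$.

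## 3 Bounds on Model Size for Database Operations

We state the results here and prove them in Appendix A.

### 3.1 Bounds for Many Attributes or Large Domains

**Theorem 1.** *Fix $A\ge1$.*

*(i) For all parameters, $\Sigma\le C(\Phi+\Psi)$.*

*(ii) If $d\le k^A$ and $u\ge(dk)^2$, then $\Sigma\ge c_A\Psi$.*

*(iii) If $\beta\ge C$, then $\Sigma\ge c\,k^{-C/\ln\beta}\,\Phi$.*

*(iv) If $k^{1/A}\le d\le k^A$, then $\Sigma=\Theta_A(\Phi+\Psi)$ for all $n$ and $u$.*

Part (iv) also describes when compression is possible. For $\epsilon\le d$, a model must be as large as the table, up to a constant factor. For $\epsilon\ge\sqrt{dn}$, its size is $\Theta_A(d^2k^2+d^2k\log u)$. The formula covers the whole range between these cases.

Parts (i) and (ii) apply in low dimensions too. Since $\Phi\le2\Psi$ when $\log u\ge k$, they give $\Sigma=\Theta_A(\Psi)$ for every $d\le k^A$ once the domain is that large.

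### 3.2 Bounds for Sublogarithmic Dimensionality

Let $\tau=\sqrt2e/\pi\approx1.22$.

**Theorem 2.** *Suppose $\beta\le1/10$ and $u\ge k$. Then*

*(i)* $\displaystyle \Sigma\ge c\min\Big\{n,\ \frac kL\Big((1-5\beta)\frac{\tau L}{d}\Big)^d\Big\}$,

*(ii)* $\displaystyle \Sigma\le CL^3\min\Big\{n,\ k\Big((1+C\sqrt\beta)\frac{\tau L}{d}\Big)^d\Big\}+C\Psi$.

The two bases agree asymptotically as $\beta\to0$. When also $d/\ln L\to\infty$, fixed powers of $L$ are absorbed into $(1+o(1))^d$. This gives the first row of Table 1.

### 3.3 Bounds for Logarithmic Dimensionality

The next result rules out a quadratic dependence on $k$ when $d$ is any constant multiple of $\ln k$.

**Theorem 3.** *For all parameters, $\Sigma\le Cd^2k^{2-c/(1+\beta)}\log^2(dk)+C\Psi$.*

Together, the three theorems locate the transition.

**Corollary 1.** *Let $k\to\infty$ with $n\ge dk^2$ and $k\le u\le k^{O(1)}$, and write $\Sigma=d^2k^\theta$. Then $\theta\to1$ if and only if $d/\ln k\to0$, and $\theta\to2$ if and only if $d/\ln k\to\infty$.*

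### 3.4 Range-Sum Estimation

As Zeighami and Shahabi observe, giving every record weight one turns sums into counts. In the other direction, $s_D(q)=u^{-1}\sum_{t=1}^u c_D(q\times[t,u])$. Showing only the dependence on dimension, we obtain

$$\Sigma(d)\le\Sigma_s(d)\le\Sigma(d+1).$$

Hence all our lower bounds, Theorems 1 and 3, and Table 1 hold for $\Sigma_s$ as well.

## 4 Related Work

*Fixed dimension.* For $d=2$, $u=n$ and $\epsilon\ge C\log n$, Wei and Yi (2018) proved $\Sigma=\Theta(k\log^2k+k\log n)$. The discrepancy of boxes, which governs summaries that are subsets of the data, is now known to be $\Theta_d(\log^{d-1/2}N)$ for every fixed $d\ge2$ (Nikolov, 2017; Wei, 2026; Wengiel, 2026; Lei, 2026). Related entropy estimates appear in Blei et al. (2007) and Bilyk et al. (2026). For fixed $d$, this literature gives finer logarithmic factors than Theorem 2. Its constants depend on $d$, so it does not give the growing-dimension asymptotics proved here.

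*Growing dimension.* The closest work is Liberty et al. (2016), on binary tables. For $d\ge k^{\Omega(1)}$ and large $n$, their results give a lower bound of $d^2k^2$ up to an iterated logarithm. They note that this loss can be removed when $d>k^2$. The quadratic behavior for $u=2$ is therefore due to them. Our proof of Theorem 1(iii) uses their method of selecting arbitrary groups of records. Our contributions are the matching upper bound for ordered domains, the joint dependence on $n$ and $u$, and the behavior below polynomial dimension. For the related discrepancy problems, Chazelle and Lvov (2001) proved polynomial lower bounds in logarithmic dimension. Dick (2026) showed that the quadratic error exponent for the inverse star discrepancy is optimal. Those results concern point sets rather than arbitrary models.

*Techniques.* Theorem 1(i) combines chaining with the committee theorem of Jiang et al. (2020). Theorem 1(ii) uses lattice points on a sphere, as in Behrend (1946). The upper bounds in Theorems 2 and 3 follow the factorization approach to discrepancy (Larsen, 2014; Matoušek et al., 2020). We also use range trees and the square-root factorization of prefix sums (see Fichtenberger et al., 2023).

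## 5 Conclusion

We determined the required model size up to a constant factor in polynomial dimension, found its growth rate below logarithmic dimension, and located the transition between the two behaviors.

Some gaps remain. We do not determine the exact exponent when $d/\ln k$ is constant. A factor $k^{o(1)}$ remains between logarithmic and polynomial dimension. The coefficient of $\log u$ is open when $d$ is superpolynomial in $k$.

## A Proofs

### A.1 Intuition

Each lower bound constructs many datasets that no single parameter string can serve together. The proof of (1) separates two datasets using one heavily repeated record. We use lighter records and make one query accumulate many small differences.

For the main upper bound, we store $O(d/\delta)$ boxes and replace each record by the intersection of the stored boxes containing it. A replaced record is counted only if that whole intersection lies in the query. A suitable choice of boxes makes every query lose at most $\delta n$ records. A replaced record takes only $O(d\log(2/\delta))$ bits, whatever the domain size. We apply this at geometrically decreasing values of $\delta$ and sample the corrections between consecutive levels.

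### A.2 Background

**Packings.** Suppose every two datasets in a family $\mathcal P$ differ by more than $2\epsilon$ on some query. They must then receive different parameter strings, so $\Sigma\ge\log|\mathcal P|$.

To *inflate* a list of $m\le n$ records, repeat each one $W=\lfloor n/m\rfloor\ge n/(2m)$ times and fill the remaining places with a fixed record. This multiplies the difference between any two such lists by $W$.

**Codes.** For $M\ge2$ and $N\ge1$, there is a subset of $[M]^N$ of size at least $M^{N/6}$ whose words pairwise differ in more than $N/4$ positions. This follows by greedy selection, since a Hamming ball of radius $N/4$ has at most $2^{0.812N}(M-1)^{N/4}\le M^{5N/6}$ elements. We call such a subset a *code*.

We use four published results.

**Fact 1** (Jiang et al., 2020, Theorem 1, for rankings). Suppose $V$ voters each rank a finite set of candidates. For every integer $K\ge1$, there is a committee of at most $K$ candidates such that every candidate is ranked above the whole committee by at most $32V/K$ voters.

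**Fact 2** (Li et al., 2001). Let $0<\delta\le p\le1$. Suppose a family of subsets of $[n]$ has VC dimension at most $v\ge1$, and each member has density at most $p$. Then some multiset of $O(vp\log(2/p)/\delta^2)$ indices approximates the density of every member within $\delta$.

For a matrix $Q$, let $\gamma_2(Q)$ be the minimum, over factorizations $Q_{ij}=\langle r_i,c_j\rangle$, of $\max_i\|r_i\|_2\max_j\|c_j\|_2$. This is a norm. Write $\circ$ for the entrywise product and $\|\cdot\|_{S_p}$ for the $\ell_p$ norm of the singular values.

**Fact 3.** If $Q$ has $m$ rows, some sign vector $\chi$ satisfies $\|Q\chi\|_\infty\le C\gamma_2(Q)\sqrt{\ln(2m)}$ (Banaszczyk, 1998; see Matoušek et al., 2020). Also, $\gamma_2(Q)=\max\|Q\circ yz^\top\|_{S_1}$ over unit vectors $y,z$ (Lee et al., 2008).

**Fact 4** (see Gohberg and Krein, 1970; Pisier and Xu, 2003). Triangular truncation is bounded on $S_{4/3}$ independently of matrix size. Moreover, let $T_z$ be a bounded analytic family of linear maps on matrices, for $0\le\Re z\le1$. Suppose its norm on $S_2$ is at most $1$ when $\Re z=0$, and its norm on $S_{4/3}$ is at most $R$ when $\Re z=1$. Then, for $0<\eta<1$, the norm of $T_\eta$ on $S_p$ is at most $R^\eta$, where $1/p=1/2+\eta/4$.

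### A.3 Proof of Theorem 1

*Proof of Part (i).* Put $\rho=dk^2/n$. If $\rho\ge\min\{u,k\}$, then $\Phi+\Psi\ge nd\log u$, and we store the table. We may therefore assume that $\Phi=nd\log(1+\rho)$ and $\Psi=d^2k\log u$.

Let $m=2d$ and map $x_i$ to $y_i=(x_i,\,u+1-x_i)\in[u]^m$. Membership in a nonempty box becomes a coordinatewise inequality $y_i\le q$, with $q\in[u]^m$. It suffices to approximate $F(q)=|\{i:y_i\le q\}|$.

**Rounding the records.** Consider an election with candidate set $[u]^m$ and one voter for each $(i,j)\in[n]\times[m]$. Voter $(i,j)$ ranks the candidates $q\ge y_i$ first, in increasing order of $q_j$, and ranks all others afterwards. Ties are broken arbitrarily.

Let $T=\lceil\log(2k)\rceil$. For $1\le t\le T$, apply Fact 1 with $K=32m2^t$. Let $\mathcal B_t$ be the union of the first $t$ committees, so that $|\mathcal B_t|\le64m2^t$. Define

$$\pi_t(y)=\min\{b\in\mathcal B_t:b\ge y\},$$

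where the minimum is coordinatewise and the empty minimum is $(u,\dots,u)$. Put $S_t(q)=\{i:\pi_t(y_i)\le q\}$ and $S_0(q)=\emptyset$. These sets increase with $t$ and are contained in $\{i:y_i\le q\}$.

Suppose $y_i\le q$ but $i\notin S_t(q)$. Then, for some $j$, we have $q_j<b_j$ for every $b\in\mathcal B_t$ with $b\ge y_i$. So voter $(i,j)$ ranks $q$ above all of $\mathcal B_t$. Fact 1 now gives

$$0\le F(q)-|S_t(q)|\le n2^{-t}\qquad\text{for all }q.\tag{2}$$

This also holds for $t=0$.

Storing all the committees takes $O(m^2k\log u)=O(\Psi)$ bits. Each $\pi_t(y)$ is the minimum of at most $m$ members of $\mathcal B_t$, one for each coordinate. Given $\mathcal B_t$, it therefore has at most

$$\sum_{j\le m}\binom{|\mathcal B_t|}{j}\le(64e2^t)^m$$

possible values, and it can be stored in $m(t+8)$ bits.

**Sampling the corrections.** Set $t_0=0$ if $\rho\le1$. Otherwise set $t_0=\min\{T,\lceil2\log\rho\rceil\}$ and store $\pi_{t_0}(y_i)$ for every $i$, using $O(\Phi)$ bits. In either case, the model knows $|S_{t_0}(q)|$ exactly.

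Fix $t_0<t\le T$. By (2), each set $S_t(q)\setminus S_{t-1}(q)$ has density at most $2^{1-t}$. Orthants have VC dimension at most $m$, so Sauer's lemma shows that these differences have VC dimension $O(m)$. Apply Fact 2 with

$$\delta_t=\frac{2^{-(t-t_0)/4}}{12k}\le2^{1-t}.$$

This gives a sample of $O(mt2^{-t}/\delta_t^2)$ indices. For each sampled $i$, store $\pi_t(y_i)$, and also $\pi_{t-1}(y_i)$ if $t>1$. These values determine whether $i\in S_t(q)\setminus S_{t-1}(q)$ for every $q$. The model can thus estimate the size of that set within $n\delta_t$.

Add these estimates to $|S_{t_0}(q)|$. The error is at most $n2^{-T}+n\sum_t\delta_t\le\epsilon$. The samples occupy at most

$$Cm^2k^2\sum_{t>t_0}t^2\,2^{-t}\,2^{(t-t_0)/2}\le Cd^2k^2\,2^{-t_0/2}$$

bits. If $\rho\le1$, this is $O(nd\rho)=O(\Phi)$. If $\rho>1$, either there are no samples or this is $O(d^2k^2/\rho)=O(nd)=O(\Phi)$. ∎

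*Proof of Part (ii).* Set

$$s=\min\{d,\lfloor\epsilon\rfloor\},\quad w=\lfloor d/s\rfloor,\quad r=\lceil8A\rceil,\quad h=\big\lfloor\tfrac12(sk/64)^{1/r}\big\rfloor .$$

Let $H=\{0,\dots,h-1\}^r$ and $P=\{0,\dots,2h-1\}^r$. For large $k$,

$$|H|\ge4^{-r}sk/64,\qquad |P|\le sk/64\le n,\qquad h^2\le\sqrt k .$$

Squared Euclidean norms take at most $rh^2$ values on $H$, and $|H|/(rh^2)\ge s$ for large $k$. Hence there is a set $S\subseteq H$ of $s$ vectors of equal norm. For distinct $v,v'\in S$,

$$\langle v,v'\rangle<\langle v',v'\rangle.\tag{3}$$

For each $v\in S$, order $P$ by $\langle p,v\rangle$, breaking ties arbitrarily. Let $\operatorname{rk}_v(p)\in\{0,\dots,|P|-1\}$ be the rank of $p$. Put $M=\lfloor u/|P|\rfloor\ge\sqrt u$, and take a code in $[M]^{H\times S\times[w]}$.

A codeword $z$ defines one record for each $p\in P$. Its attributes are indexed by $(v,l)\in S\times[w]$, with values

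$$M\operatorname{rk}_v(p)+z_{p-v,v,l}\in[u].$$

Here $z_{p-v,v,l}$ is read as $1$ if $p-v\notin H$, and unused attributes are constant. Inflate this list. The multiplicity is $W\ge32\epsilon/s$.

Let $z,z'$ be distinct codewords. For some $(a,l)\in H\times[w]$, they differ at more than $s/4$ of the positions $(a,v,l)$. After exchanging them if necessary, $z_{a,v,l}<z'_{a,v,l}$ for more than $s/8$ vectors $v$. Consider the query

$$\text{attribute }(v,l)\le M\operatorname{rk}_v(a+v)+z_{a,v,l}\qquad\text{for all }v\in S.$$

A record $p\ne a+v$ satisfies constraint $v$ exactly when $\operatorname{rk}_v(p)<\operatorname{rk}_v(a+v)$, whichever codeword is used. Records outside $a+S$ therefore contribute equally to the two datasets.

By (3), record $a+v$ satisfies every constraint $v'\ne v$. Thus all $s$ records of $a+S$ match under $z$, while more than $s/8$ of them fail under $z'$. The answers differ by more than $Ws/8\ge4\epsilon$. We conclude that

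$$\Sigma\ge\tfrac16|H|\,sw\log M\ge c_A\,skd\log u\ge c_A\Psi,$$

using $sw\ge d/2$ and $sk\ge\frac12\min\{dk,n\}$. ∎

For Part (iii), we need the following lemma, proved in Appendix B.

**Lemma 1.** *For every integer $b\ge1$, there is a list $\mathcal H$ of at most $16b^4$ functions $[b]\to\{0,1\}$ with the following property. For all $r\ge1$ and $v\in\mathbb R^{[b]^r}$, independent uniform $h_1,\dots,h_r\in\mathcal H$ satisfy*

$$\mathbb E\Big|\sum_p v_p\prod_{i=1}^r h_i(p_i)\Big|\ge4^{-r}\|v\|_2 .$$

*Proof of Part (iii).* Set

$$r=\Big\lceil\frac{16L}{\ln\beta}\Big\rceil,\quad K=\frac{k}{64\cdot4^r},\quad w=\lfloor d/3\rfloor,\quad g=\min\{n,w\},$$

$$b=\big\lfloor\min\{n/g,K^2/4\}^{1/r}\big\rfloor,\quad m=b^r,\quad M=\min\{u,\lfloor K/\sqrt m\rfloor\}.$$

When $\beta$ and $k$ are large, $K\ge2$ and $r\le L$. Hence $b\ge1$, $M\ge2$ and $gm\le n$. Also $b^4\le k^{8/r}\le\sqrt\beta$, so the list in Lemma 1 satisfies $r|\mathcal H|\le16L\sqrt\beta\le d/3$.

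Take a code in $[M]^{[g]\times[b]^r\times[w]}$. A codeword $z$ defines records indexed by $(a,p)\in[g]\times[b]^r$. Their attributes are:

- $g$ binary attributes forming the indicator vector of $a$;
- a binary attribute $h(p_i)$ for each $i\in[r]$ and $h\in\mathcal H$;
- the $w$ values $z_{a,p,l}$.

This uses at most $d$ attributes. Inflate the list, with multiplicity $W\ge n/(2gm)$. For any $G\subseteq[g]$ and any $h_1,\dots,h_r,l,t$, a single box selects exactly the records with

$$a\in G,\qquad \prod_i h_i(p_i)=1,\qquad z_{a,p,l}\le t.$$

For distinct codewords $z,z'$, define

$$v^{a,l,t}_p=\mathbf 1[z_{a,p,l}\le t]-\mathbf 1[z'_{a,p,l}\le t],\qquad \Delta_a=\sum_pv_p^{a,l,t}\prod_ih_i(p_i).$$

Then $\sum_{a,l,t}\|v^{a,l,t}\|_1=\|z-z'\|_1>gmw/4$. Choose $l\in[w]$, $t\in[M]$ and the $h_i$ independently and uniformly. Lemma 1 and $\|v\|_2\ge\|v\|_1/\sqrt m$ give

$$\mathbb E\sum_a|\Delta_a|>\frac{4^{-r}g\sqrt m}{4M}.$$

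Fix an outcome attaining at least the mean. Let $G$ consist of the indices with $\Delta_a>0$ or those with $\Delta_a<0$, whichever contribute more. The resulting query separates the two datasets by more than

$$W\,\frac{4^{-r}g\sqrt m}{8M}\ge\frac{4^{-r}n}{16M\sqrt m}\ge\frac{4^{-r}n}{16K}=4\epsilon .$$

Therefore $\Sigma\ge\frac16gmw\log M$.

To simplify this bound, let $\xi=gK^2/n$. We have $gm\ge2^{-r}n\min\{1,\xi/4\}$. We also have $M\ge2$ and, since $m\le n/g$, $M\ge\min\{u,\lfloor\sqrt\xi\rfloor\}$. Considering $\xi\le4$ and $\xi>4$ separately gives

$$gm\log M\ge c\,2^{-r}n\log(1+\min\{u,\xi\}).$$

Finally, $\min\{u,\xi\}\ge c\,16^{-r}\min\{u,k,dk^2/n\}$, and $\log(1+\lambda y)\ge\lambda\log(1+y)$ for $0\le\lambda\le1$. Hence

$$\Sigma\ge c\,32^{-r}\Phi\ge c\,k^{-C/\ln\beta}\Phi.\qquad∎$$

*Proof of Part (iv).* For large $k$, the assumption $d\ge k^{1/A}$ gives $\ln\beta\ge L/(2A)$. Part (iii) then yields $\Sigma\ge c_A\Phi$. If $u\ge(dk)^2$, Parts (i) and (ii) finish the proof.

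Otherwise, $\log u\le(2A+2)\log\min\{u,k\}$. The function $x\mapsto x\log(1+\min\{u,k,dk^2/x\})$ is nondecreasing. Comparing its values at $n$ and $\min\{n,dk\}$ gives

$$\Phi\ge d\min\{n,dk\}\log(1+\min\{u,k\})\ge\frac{\Psi}{2A+2}.$$

So the lower bound $c_A\Phi$ already matches Part (i). ∎

### A.4 Proof of Theorem 2

*Proof of Part (i).* Relabel the domain as $U=\{0,\dots,u-1\}$, and put $\kappa=\sqrt2/\pi$.

**Frequencies that queries can detect.** Choose $a,b\in U$ independently and uniformly, and consider the interval $(\min\{a,b\},\max\{a,b\}]$. The probability that it contains both $x$ and $y$ is

$$R(x,y)=\frac{2\min\{x,y\}\,(u-\max\{x,y\})}{u^2}.$$

On $\{1,\dots,u-1\}$, the matrix $uR/2$ is the inverse of the tridiagonal matrix with entries $(-1,2,-1)$. Diagonalizing it gives

$$R=\sum_{j=1}^{u-1}\sigma_j^2\phi_j\phi_j^\top,\qquad \phi_j(x)=\sqrt2\sin\frac{\pi jx}{u},\qquad \sigma_j=\frac{1}{\sqrt2\,u\sin(\pi j/2u)}\ge\frac\kappa j .$$

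The $\phi_j$ are orthonormal under the uniform probability on $U$.

Let $X=k\kappa^d/16\le u-1$, and let $J$ be the set of positive integer vectors $\mathbf j$ with $j_1\cdots j_d\le X$. Write $\phi_{\mathbf j}=\phi_{j_1}\otimes\cdots\otimes\phi_{j_d}$. Choosing the $d$ sides of a box independently as above shows that every signed measure $\nu$ on $U^d$ satisfies

$$\max_q\nu(q)^2\ge\nu^\top R^{\otimes d}\nu\ge\Big(\frac{16}{k}\Big)^2\sum_{\mathbf j\in J}\Big(\sum_x\nu(x)\phi_{\mathbf j}(x)\Big)^2.\tag{4}$$

Rounding coordinates down shows that $|J|$ is at least the volume of $\{y\in[1,\infty)^d:\prod_i y_i\le X\}$. We have $\ln(X/2)\ge L-5d$ and $(d-1)!\le e(d/e)^d$. Therefore

$$|J|\ge\int_1^X\frac{(\ln t)^{d-1}}{(d-1)!}\,dt\ge\frac X2\,\frac{(L-5d)^{d-1}}{(d-1)!}\ge\frac{k}{32eL}\Big((1-5\beta)\frac{\tau L}d\Big)^d.\tag{5}$$

In particular, $|J|\ge2$.

**From frequencies to datasets.** Let $m=\min\{n,\lfloor|J|/2\rfloor\}$. Choose $2m$ members of $J$, and let $V(x)\in\mathbb R^{2m}$ list the corresponding values $\phi_{\mathbf j}(x)$. By orthonormality, the mean squared distance of $V(x)$ from any $i$-dimensional subspace is $2m-i$. We can thus choose $p_1,\dots,p_m$ so that each $V(p_i)$ has distance at least $\sqrt m$ from the span of its predecessors. Let $e_1,\dots,e_m$ be their Gram–Schmidt basis.

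For $z\in\{0,1\}^m$, put $Y(z)=\sum_i z_iV(p_i)$, and fix a center $y\in\mathbb R^{2m}$. The coordinate $\langle Y(z)-y,e_i\rangle$ depends only on $z_i,\dots,z_m$. Given $z_{i+1},\dots,z_m$, call the value of $z_i$ that minimizes its absolute value the *default*, with ties resolved as $0$. The other value makes this coordinate at least $\sqrt m/2$ in absolute value.

If $\|Y(z)-y\|_2\le m/4$, at most $m/4$ choices are not the default, and their positions determine $z$. A ball of radius $m/4$ therefore contains $Y(z)$ for at most $2^{5m/6}$ vectors $z$. Greedy selection gives at least $2^{m/6}$ vectors whose images are pairwise more than $m/4$ apart.

For each selected $z$, take the list whose $i$th record is $p_i$ if $z_i=1$ and the origin otherwise, and inflate it. Since $V(0)=0$, inequality (4) separates any two of these datasets by more than

$$\frac{16}k\cdot\frac n{2m}\cdot\frac m4=2\epsilon .$$

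Thus $\Sigma\ge m/6$, and (5) completes the proof. ∎

For the upper bound, let $\gamma_d(x)$ be the largest $\gamma_2$ norm of the box–point incidence matrix of at most $x$ points in $\mathbb R^d$, with repetitions allowed. The next two lemmas are proved in Appendix B.

**Lemma 2.** *Suppose $\gamma_d(x)\le Bx^\alpha$ for all $x\ge1$, where $B\ge1$ and $0<\alpha\le1/2$. Then, for an absolute constant $C_0$,*

$$\Sigma\le C\Psi+Cd\log(dk)\min\{n,N\},\qquad N=\big(C_0Bk\sqrt{d\ln(Bdk)}\big)^{1/(1-\alpha)} .$$

**Lemma 3.** *For every integer $b\ge2$, every $\alpha>0$ and every $x\ge1$,*

$$\gamma_d(x)\le\Big[\frac{\sqrt2}{\pi\alpha}\Big(1+\frac{3\pi}{\ln b}\Big)(1+\alpha\ln b)\Big]^d x^\alpha .$$

*Proof of Part (ii).* Apply Lemma 3 with $\alpha=\beta$ and $b=\lceil e^{1/\sqrt\beta}\rceil$. The hypothesis of Lemma 2 then holds with $B=((1+C\sqrt\beta)\kappa/\beta)^d$.

Since $\ln B=O(L)$, the number $Z=C_0B\sqrt{d\ln(Bdk)}$ is at most $CLB$. Using $\beta\ge1/L$, we get

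$$\beta\ln Z=O\big(\beta\ln L+\beta d\ln(1/\beta)\big)=O(d\sqrt\beta).$$

Consequently,

$$\ln N=\ln(Zk)+\frac\beta{1-\beta}(L+\ln Z)=\ln(Zk)+d+O(d\sqrt\beta).$$

Hence $N\le CLk\big((1+C\sqrt\beta)\tau L/d\big)^d$. Since $d\log(dk)=O(L^2)$, Lemma 2 gives the claim. ∎

### A.5 Proof of Theorem 3

Assign real labels to the rows and columns of a matrix. Let $P$ keep the entries whose column label is at most their row label, and set the others to zero. This is an orthogonal projection on $S_2$. It is also a restriction of triangular truncation: order all rows and columns together by label, with columns first in ties, and pad with zeros. By Fact 4, $\|I-P\|_{S_{4/3}\to S_{4/3}}\le C_1$ for an absolute constant $C_1\ge1$.

For $0<\eta<1$, define

$$T_z=P+\frac{z-\eta}{z+\eta}(I-P)=I-\frac{2\eta}{z+\eta}(I-P).$$

When $\Re z=0$, this is an isometry of $S_2$. When $\Re z=1$, its norm on $S_{4/3}$ is at most $1+2C_1\eta$. Since $T_\eta=P$, Fact 4 yields

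$$\|P\|_{S_p\to S_p}\le(1+2C_1\eta)^\eta\le e^{2C_1\eta^2},\qquad \frac1p=\frac12+\frac\eta4 .$$

Let $Q$ be a box–point incidence matrix with at most $x$ columns. Entrywise multiplication by $Q$ is a composition of $2d$ such projections, one for each face of a box. For unit vectors $y,z$, Hölder's inequality for singular values gives

$$\|Q\circ yz^\top\|_{S_1}\le x^{1-1/p}\|Q\circ yz^\top\|_{S_p}\le e^{4C_1d\eta^2}x^{1/2-\eta/4}.$$

By Fact 3, Lemma 2 applies with $B=e^{4C_1d\eta^2}$ and $\alpha=1/2-\eta/4$.

Choose $\eta=1/(24C_1(1+\beta))$. Then $B^2\le k^{\eta/3}$ and $1/(1-\alpha)\le2-2\eta/3$. Therefore $N\le Cd\ln(dk)\,k^{2-\eta/3}$, which proves the theorem. ∎

### A.6 Proof of Corollary 1

If $\beta\to0$, then $(C/\beta)^d=k^{o(1)}$, and Theorem 2 gives $\theta\to1$.

If $\beta\to\infty$, Theorem 1(i) and (iii) give $\theta\to2$, because $\Phi=\Theta(d^2k^2)$ and $\Psi=O(d^2kL)$.

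Suppose $\beta$ stays in a compact subset of $(0,\infty)$. Theorem 3 gives $\theta\le2-\Omega(1)$. Adding constant attributes shows that $\Sigma$ is nondecreasing in $d$. We may therefore apply Theorem 2(i) in dimension $d'=\min\{d,\lfloor L/10\rfloor\}=\Omega(L)$. It gives $\Sigma\ge c\min\{k^2,k6^{d'}/L\}$, so $\theta\ge1+\Omega(1)$. Both converses follow by passing to subsequences. ∎

## B Proof of Technical Lemmas

*Proof of Lemma 1.* Embed $[b]$ in a field of characteristic two with at most $2b$ elements. Compose each polynomial of degree at most three with a fixed nonzero $\mathbb F_2$-linear functional. This gives at most $16b^4$ functions whose values are four-wise independent uniform bits.

For $r=1$, write $X=\sum_pv_ph(p)=(a+Y)/2$, where $a=\sum_pv_p$ and $Y=\sum_pv_p(2h(p)-1)$. We have

$$\mathbb EY=\mathbb EY^3=0,\qquad \mathbb EY^2=\|v\|_2^2,\qquad \mathbb EY^4\le3\|v\|_2^4 .$$

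Thus $\mathbb EX^2\ge\|v\|_2^2/4$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}\ge\|v\|_2/4$.

For $r>1$, write the sum as $\sum_jh_1(j)X_j$, where the $X_j$ depend only on $h_2,\dots,h_r$. The case $r=1$, Jensen's inequality and induction give

$$\mathbb E\Big|\sum_jh_1(j)X_j\Big|\ge\tfrac14\,\mathbb E\|(X_j)_j\|_2\ge\tfrac14\|(\mathbb E|X_j|)_j\|_2\ge4^{-r}\|v\|_2.\qquad∎$$

*Proof of Lemma 2.* If $n\le dk$, storing the table takes $O(\Psi)$ bits. Assume $n>dk$.

In each attribute, sort the records and store the values whose ranks are multiples of $\lceil n/(4dk)\rceil$. This costs $O(\Psi)$ bits. The stored values and the gaps around them divide each axis into $O(dk)$ cells, and each gap holds at most $n/(4dk)$ records. Enlarging a query to whole cells changes its answer by at most $2d\cdot n/(4dk)=\epsilon/2$. We may therefore replace each record by its cell indices, which take $O(d\log(dk))$ bits. If $n\le N$, store all of these.

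Otherwise, halve the dataset repeatedly. At stage $i$, there are at most $N_i=n2^{-i}$ points, each of weight $2^i$. Boxes induce at most $N_i^{2d}+1$ subsets of them. Fact 3 gives a two-coloring with discrepancy at most $CBN_i^\alpha\sqrt{d\ln(2N_i)}$. Keep the smaller color class and double the weights. Each answer changes by at most $2^i$ times the discrepancy.

Stop when $N_i\le N$. Since $\alpha\le1/2$, the accumulated error is at most

$$CnB\sum_{i:N_i>N}N_i^{\alpha-1}\sqrt{d\ln(2N_i)}\le C'nBN^{\alpha-1}\sqrt{d\ln(2N)}.$$

As $N\le C_0^2(Bdk)^3$, this is at most $C'\epsilon\sqrt{4+2\ln C_0}/C_0$. For large enough $C_0$, it is at most $\epsilon/2$. Store the remaining points. ∎

*Proof of Lemma 3.* Let $a_j=4^{-j}\binom{2j}{j}$ for $j\ge0$, and $a_j=0$ for $j<0$. These are the coefficients of $(1-z)^{-1/2}$. Hence

$$\sum_{t\in[b]}a_{y-t}a_{t-s}=\mathbf 1[s\le y]\qquad(s,y\in[b]).$$

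Put $\Lambda=3+(\ln b)/\pi$. Since $a_j^2\le1/(\pi j)$ for $j\ge1$, we have $\sum_{j<b}a_j^2\le\Lambda-1$.

Represent $s\in[b]$ by the column vector $((a_{t-s})_{t\in[b]},1)$, of squared norm at most $\Lambda$. The following row vectors then represent intervals:

- A prefix $[1,y]$ has vector $p_y=((a_{y-t})_{t\in[b]},0)$, of squared norm at most $\Lambda$.
- A suffix $(y,b]$ has vector $(\mathbf 0,1)-p_y$, of squared norm at most $\Lambda$.
- An interval $(y,y']$ has vector $p_{y'}-p_y$. Its squared norm is at most $2\Lambda$, because $\langle p_y,p_{y'}\rangle\ge0$.

For $\ell\ge1$, let $G_j(\ell)=\gamma_j(b^\ell)$ and $G_0(\ell)=1$. Given at most $b^\ell$ points in dimension $j$, sort them by their last coordinate and place them at the leaves of a complete $b$-ary tree of height $\ell$.

The last side of a box selects an interval of leaves. Decompose this interval into maximal subtrees with non-root top nodes. For each $i\in[\ell]$, the pieces whose parent has height $i$ form either one interval of children of one node, or a suffix of the children of one node and a prefix of the children of another. The incidence matrix splits accordingly as $Q=\sum_{i=1}^\ell Q_i$.

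At each node of height $i$, factor the incidence matrix of its points in the first $j-1$ coordinates, with column norms at most $1$ and row norms at most $G_{j-1}(i)$. Tensor this factorization with the one above for the children of that node, using orthogonal spaces for different nodes. The result factors $Q_i$.

Each point belongs to one node of height $i$, so its squared column norm is at most $\Lambda$. In both cases of the decomposition, the squared row norm is at most $2\Lambda G_{j-1}(i)^2$. The triangle inequality gives

$$G_j(\ell)\le\sqrt2\Lambda\sum_{i=1}^\ell G_{j-1}(i).$$

By induction on $j$,

$$G_j(\ell)\le\Big(\frac{\sqrt2\Lambda}{1-b^{-\alpha}}\Big)^j b^{\alpha(\ell-1)}.$$

Take $j=d$ and $\ell=\lfloor\log_bx\rfloor+1$. The inequality $(1-b^{-\alpha})^{-1}\le1+1/(\alpha\ln b)$ gives the stated bound. ∎
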